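# On approximating coalitional values of weighted majority and bankruptcy games in near-linear pseudo-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the cost of computing the Owen value and the Banzhaf–Owen value with absolute error $2^{-b}$ in weighted majority games and bankruptcy games with integer weights. Running times are stated up to factors polynomial in $b$ and in the logarithm of the total weight $W$. For $n$ players, a deterministic procedure obtains the value of one player in time $n+U$, where $U$ is the weight of the heaviest union, and the values of all players in time $W$. Without unions, it obtains the whole Shapley value, or any other semivalue, in time $n+w_{\max}$, where $w_{\max}$ is the largest individual weight. Under the Strong Exponential Time Hypothesis, these exponents are optimal for the Owen, Banzhaf–Owen, Shapley and Banzhaf values among algorithms that are polynomial in $b$. In this sense, a priori unions raise the complexity from linear to quadratic in $n+w_{\max}$.

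**Keywords** Games with a priori unions · Coalitional values · Power indices · Pseudo-polynomial algorithms

## 1 Introduction

Voting bodies and groups of claimants are often organized in blocs. The *Owen value* (Owen, 1977) and the *Banzhaf–Owen value* (Owen, 1982) adapt the Shapley value and the Banzhaf value to such a system of a priori unions. Their use is limited by the cost of computing them. Even without unions, obtaining the Shapley value of a weighted majority game is #P-hard (Deng and Papadimitriou, 1994).

One response to this difficulty is sampling. Saavedra-Nieves (2022) classifies the relevant coalitions by their numbers of unions and of individual players, and samples each resulting stratum. His examples include the weighted majority game of the International Monetary Fund and a bankruptcy game on milk quotas. For one member of the Fund, $10^7$ samples leave average errors in the Owen value between about $5\times10^{-5}$ and $9\times10^{-4}$. Each further decimal digit requires about one hundred times more samples.

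A second response, available for integer weights, is based on generating functions and goes back to Mann and Shapley (1962). For $n$ players and quota $q$, Uno (2012) computes the whole Shapley value with $O(n^2q)$ arithmetic operations. Kakimura and Terai (2025) reduce this to $O(nq\log q)$, and they obtain $O(n+q\log q)$ for the Banzhaf value. Alonso-Meijide and Bowles (2005) and Staudacher et al. (2022) treat a priori unions. For bankruptcy games with estate $E$, Yamazaki and Matsui (2025) use $O(n^2E)$ operations per player. These methods are exact, but their tables remain large when only a few digits are wanted. If the weights have order $w_{\max}$ and the quota is a simple majority, the best of these bounds for the Shapley value has order at least $n^2w_{\max}$.

Our aim is to find the true cost of a prescribed number of digits. We consider weighted majority games and bankruptcy games with integer data, and absolute error $2^{-b}$. Up to factors polynomial in $b$ and in the logarithm of the total weight $W$, we prove the following.

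- Without unions, the values of all players can be computed deterministically in time $n+w_{\max}$, for every quota. This holds for every semivalue, including the Shapley value.
- With unions, the Owen value and the Banzhaf–Owen value of one player can be computed in time $n+U$, where $U$ is the weight of the heaviest union. Time $W$ suffices for all players.
- Under the Strong Exponential Time Hypothesis, no algorithm polynomial in $b$ improves these exponents for the Shapley, Banzhaf, Owen or Banzhaf–Owen values. In particular, the Owen value of a single player requires essentially quadratic time in $n+w_{\max}$.

The procedure expands the characteristic function of each stratum in a series that converges geometrically, uniformly in the frequency, the stratum and the union left out. A few tables therefore serve all unions at once. Only about $U$ frequencies are needed to fill them, and these can be located without examining the others.

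Several ingredients have precedents. Bobkov (2005) and Roos (2015) approximate symmetric polynomials by powers of the mean, and Proposition 3.3 is a leave-one-out version of such expansions. Diakonikolas et al. (2016) use the Fourier sparsity of sums of independent integer variables for learning, and our count of frequencies is in the spirit of Halász (1977). Lemma 3.4 follows Anderson and Dahleh (1996) and Moroz (2021). The lower bounds rest on the reduction of Abboud et al. (2022a), which Abboud et al. (2022b) also apply to batches of instances.

Section 2 fixes the notation. Section 3 presents the procedure and analyses its error and cost. Section 4 contains the lower bounds, and Sect. 5 closes with some remarks.

## 2 On coalitional values

Let $(N,v)$ be a TU-game with $N=\{1,\dots,n\}$, and let $P=\{P_1,\dots,P_m\}$ be a partition of $N$ into a priori unions. We put $M=m-1$. Take $i\in P_l$ and write $p_i=|P_l|$. For $0\le k\le M$ and $0\le h\le p_i-1$, the *stratum* $(k,h)$ consists of the coalitions formed by $k$ unions other than $P_l$ together with $h$ members of $P_l\setminus\{i\}$. We denote by $E_i^{kh}$ the average marginal contribution of $i$ to these coalitions.

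A *stratified value* is specified by a probability vector $(\alpha_k)$ and a probability vector $(\beta^l_h)$ for each union. It is given by

$$
\varphi_i=\sum_{k=0}^{M}\sum_{h=0}^{p_i-1}\alpha_k\,\beta^l_h\,E_i^{kh},\qquad i\in P_l. \tag{1}
$$

Uniform vectors give the Owen value, and binomial vectors with parameter $1/2$ give the Banzhaf–Owen value (Saavedra-Nieves, 2022). When all unions are singletons, these become the Shapley value and the Banzhaf value, and (1) describes all semivalues on $N$.

Each player has a positive integer weight $w_i$. We write

$$
w(S)=\sum_{i\in S}w_i,\quad W=w(N),\quad w_{\max}=\max_i w_i,\quad u_l=w(P_l),\quad U=\max_l u_l .
$$

For an integer $q$ with $1\le q\le W$, we consider two games of the form $v(S)=f(w(S))$.

- The *weighted majority game* with quota $q$ has $f(x)=\mathbf 1\{x\ge q\}$.
- The *bankruptcy game* (O'Neill, 1982) with claims $w_i$ and estate $W-q+1$ has $f(x)=\max\{0,x-q+1\}$.

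Given an integer $b\ge1$, put $\lambda=b+\lceil\log_2W\rceil$. Time $\widetilde O(T)$ means $O(T\lambda^{c})$ bit operations on a random-access machine, with $c$ an absolute constant.

We assume that the vectors in (1) can be listed to $\lambda^{O(1)}$ bits in time $\widetilde O(n)$. This is clear for uniform vectors. A binomial vector is obtained by setting its central entry to one, multiplying outwards by the successive ratios, which are at most one, and normalizing.

The algorithms are described in exact complex arithmetic. All their quantities have modulus at most $2^{\lambda^{O(1)}}$. Each output is reached through $\lambda^{O(1)}$ layers of sums, products and divisions by positive integers. Rounding errors are thus amplified by at most $2^{\lambda^{O(1)}}$, and fixed-point numbers with $\lambda^{O(1)}$ bits keep their final effect below $2^{-b-1}$. Every comparison of inexact numbers is made with a margin.

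## 3 A deterministic procedure to approximate coalitional values

This section is devoted to the following result.

**Theorem 3.1** *Let $(N,v,P)$ be a weighted majority game or a bankruptcy game with a priori unions and integer data, and let $\varphi$ be a stratified value. After preprocessing in time $\widetilde O(n+U)$, a deterministic algorithm returns, for any given union $P_l$, the values $\varphi_i$ of all $i\in P_l$ with absolute error at most $2^{-b}$ in further time*

$$
\widetilde O\big(\min\{u_l,\,2^{|P_l|}\}\big).
$$

We first describe the algorithm and then justify each step.

### 3.1 Description of the algorithm

Let $X_{k,l}$ be the total weight of a uniformly chosen set of $k$ unions other than $P_l$. For $i\in P_l$, let $Y_{h,i}$ be the weight of an independent, uniformly chosen set of $h$ members of $P_l\setminus\{i\}$. For integers $0\le s\le u_l$, define

$$
G_l(s)=\sum_{k=0}^M\alpha_k\,\mathbb P(X_{k,l}+s\ge q).
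$$

Put $g_l=G_l$ in a weighted majority game, and $g_l(s)=\sum_{t=1}^sG_l(t)$ in a bankruptcy game. In the second case $f(x)-f(x-1)=\mathbf 1\{x\ge q\}$. Hence, in both cases, $g_l(s)$ differs by a constant from $\sum_k\alpha_k\,\mathbb Ef(X_{k,l}+s)$, and

$$
\varphi_i=\sum_{h=0}^{p_i-1}\beta_h^l\,\mathbb E\big[g_l(Y_{h,i}+w_i)-g_l(Y_{h,i})\big]. \tag{2}
$$

This is the two-step description of Owen (1977).

For a non-negative vector $\alpha'$ supported on $k\le M/2$, with sum at most one, write

$$
\Gamma_l(s;\alpha',q)=\sum_k\alpha'_k\,\mathbb P(X_{k,l}+s\ge q).
$$

Let $\alpha^-_k=\alpha_k$ for $k\le M/2$ and $\alpha_k^+=\alpha_{M-k}$ for $k<M/2$, with all other entries zero. By taking complements, $X_{M-k,l}$ has the law of $W-u_l-X_{k,l}$. Therefore

$$
G_l(s)=\Gamma_l(s;\alpha^-,q)+\sum_k\alpha^+_k-\Gamma_l(u_l-s;\alpha^+,W-q+1). \tag{3}
$$

Both quotas in (3) lie in $\{1,\dots,W\}$. We write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$.

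**Procedure 3.2** Carry out Steps 1–3 for each of the two functions $\Gamma$ in (3).

1. Select a window of values of $k$, a set $\Xi$ of frequencies and coefficients $\gamma(\xi)$, as in Proposition 3.6.
2. For each $\xi\in\Xi$, compute the numbers $A_0(\xi),\dots,A_D(\xi)$ of Proposition 3.5, with $\alpha'$ restricted to the window and $D=O(\lambda)$.
3. Tabulate the following functions and their partial sums in $x$:
$$
H_j(x)=\operatorname{Re}\sum_{\xi\in\Xi}\gamma(\xi)A_j(\xi)\,\mathbf e(x\xi),\qquad 0\le j\le D,\quad 0\le x\le(D+1)U .
$$
4. Given a union $P_l$, read $g_l$ from these tables and evaluate (2), by enumeration or by Fourier transforms.

### 3.2 The expansion of the strata

Fix a frequency $\xi\in[0,1)$ and put

$$
\zeta_j=\mathbf e(u_j\xi),\qquad a=\frac1m\sum_{j=1}^m\zeta_j,\qquad \eta_j=\zeta_j-a,\qquad V=1-|a|^2 .
$$

Then $\sum_j\eta_j=0$ and $\sum_j|\eta_j|^2=mV$. Let $c_r$ be the elementary symmetric polynomial of degree $r$ in $\eta_1,\dots,\eta_m$, and let $c_{r,l}$ be the same polynomial with $\eta_l$ omitted. Finally, put

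$$
\Phi_{k,l}(\xi)=\mathbb E\,\mathbf e(X_{k,l}\xi),\qquad \rho_{k,r}=\binom kr\Big/\binom Mr\quad(0\le r\le k).
$$

**Proposition 3.3** *For every $l$, every $\xi$, every $k\le M/2$ and every integer $D\ge0$,*

$$
\Big|\Phi_{k,l}(\xi)-\sum_{r=0}^{\min\{k,D\}}\rho_{k,r}\,a^{k-r}c_{r,l}\Big|\le4\sqrt m\;2^{-D/2} \tag{4}
$$

*and*

$$
|\Phi_{k,l}(\xi)|\le4\sqrt m\,\exp(-kV/6). \tag{5}
$$

*Proof* A fixed set of $r$ unions other than $P_l$ lies in the random set of $k$ unions with probability $\rho_{k,r}$. Expanding the product of the factors $a+\eta_j$ over the random set gives

$$
\Phi_{k,l}(\xi)=\sum_{r=0}^k\rho_{k,r}\,a^{k-r}c_{r,l}.
$$

Let $\pi_r=\binom krV^r(1-V)^{k-r}$. We claim that

$$
|\rho_{k,r}\,a^{k-r}c_{r,l}|^2\le e\,m\,2^{-r}\pi_r . \tag{6}
$$

This is immediate if $r=0$ or $V=0$. Otherwise $0<r<M$. For every complex $x$ we have $\sum_{j=1}^m|1+x\eta_j|^2=m(1+|x|^2V)$. The inequality between arithmetic and geometric means gives

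$$
\prod_{j\ne l}|1+x\eta_j|^2\le\Big(\frac mM\Big)^M(1+|x|^2V)^M\le e\,(1+|x|^2V)^M .
$$

Since $c_{r,l}$ is the coefficient of $x^r$ in $\prod_{j\ne l}(1+x\eta_j)$, Cauchy's estimate on the circle $|x|^2V=y$ yields

$$
|c_{r,l}|^2\le e\,V^r\,y^{-r}(1+y)^M .
$$

Take $y=r/(M-r)$. Then $\binom Mry^r(1+y)^{-M}$ is the largest of the $m$ probabilities of the binomial law with parameters $M$ and $r/M$, so it is at least $1/m$. Thus $|c_{r,l}|^2\le e\,m\binom MrV^r$. The left side of (6) is then at most $e\,m\,\rho_{k,r}\pi_r$, and $\rho_{k,r}\le(k/M)^r\le2^{-r}$. This proves (6).

As $\pi_r\le1$, the terms with $r>D$ have total modulus at most $\sqrt{em}\,(1+\sqrt2)\,2^{-D/2}$, which gives (4). By the Cauchy–Schwarz inequality,

$$
\sum_r2^{-r/2}\pi_r^{1/2}\le\Big(\sum_r(3/4)^r\Big)^{1/2}\Big(\sum_r(2/3)^r\pi_r\Big)^{1/2}\le2\,(1-V/3)^{k/2},
$$

and (5) follows. □

To use the expansion at many frequencies, we need fast evaluation at arbitrary points of the unit disc.

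**Lemma 3.4** *Let $a_1,\dots,a_K$ and $a_1',\dots,a_K'$ lie in the closed unit disc, and suppose that $\log(KTT')=O(\lambda)$. For coefficients $z_x$, $z_j$ of modulus at most $2^{\lambda^{O(1)}}$, the following sums can be computed to $\lambda^{O(1)}$ bits:*

1. *$\sum_{x=0}^{T-1}z_xa_j^x$ for all $j$, in time $\widetilde O(K+T)$;*
2. *$\sum_jz_ja_j^x$ for all $0\le x<T$, in time $\widetilde O(K+T)$;*
3. *$\sum_jz_ja_j^x(a'_j)^y$ for all $0\le x<T$ and $0\le y<T'$, in time $\widetilde O(K+TT')$.*

*Proof* We may assume that $T$ and $T'$ are powers of two. It suffices to approximate every power within $2^{-B}$, for a large enough integer $B=\lambda^{O(1)}$.

For a point $a$, choose a power of two $R\le T$ such that $1-|a|\le4/R$, and such that $1-|a|\ge1/R$ unless $R=T$. Choose an $R$-th root of unity $\omega$ with $|a-\omega|\le12/R$, and put $\delta=a/\omega-1$.

If $BR\le x<T$, then $R<T$ and $|a^x|\le e^{-B}$, so this power is discarded. If $x<BR$, we use

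$$
a^x=\omega^x\sum_{t\ge0}\binom xt\delta^t .
$$

The term of index $t$ has modulus at most $(12B)^t/t!$, which is at most $2^{-t}$ for $t\ge66B$. We keep only the terms with $t\le66B$.

Now fix $R$ and $t$, for which there are $\lambda^{O(1)}$ choices, and consider the points with this $R$. For part 1, add the numbers $z_x\binom xt$ within residue classes modulo $R$, take one fast Fourier transform, and multiply its entry at $\omega_j$ by $\delta_j^t$. For part 2, add the numbers $z_j\delta_j^t$ that share the same $\omega_j$, take one transform, and multiply its entry at $x$ modulo $R$ by $\binom xt$. For part 3, expand both powers and proceed as in part 2, with a two-dimensional transform of size $R\times R'$. □

The next result replaces the $m$ different characteristic functions by a single polynomial of low degree.

**Proposition 3.5** *Let $\Xi\subset[0,1)$ be a set of dyadic rationals with $O(\lambda)$ bits, and let $D=O(\lambda)$. Let $\alpha'$ be non-negative, supported on $k\le M/2$, and of sum at most one. In time $\widetilde O(m+U+|\Xi|)$ one can compute numbers $A_j(\xi)$ such that, for every $l$ and every $\xi\in\Xi$,*

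$$
\Big|\sum_k\alpha'_k\Phi_{k,l}(\xi)-\sum_{j=0}^DA_j(\xi)\,\mathbf e(ju_l\xi)\Big|\le4\sqrt m\;2^{-D/2}.
$$

*Proof* The relation $c_r=c_{r,l}+\eta_lc_{r-1,l}$ gives $c_{r,l}=\sum_{t=0}^r(a-\zeta_l)^tc_{r-t}$. Define $J_r$ and $A_j$ by

$$
J_r(a)=\sum_{k\ge r}\alpha'_k\rho_{k,r}a^{k-r},\qquad
\sum_{j=0}^DA_jz^j=\sum_{r=0}^DJ_r(a)\sum_{t=0}^r(a-z)^tc_{r-t}.
$$

These numbers do not depend on $l$. Setting $z=\zeta_l$ and using (4) proves the error bound.

Let $n_x$ be the number of unions of weight $x$. Then $\sum_j\zeta_j^t=\sum_{x\le U}n_x\,\mathbf e(t\xi)^x$. Part 1 of Lemma 3.4 gives $a$ and these power sums, for all $t\le D$ and $\xi\in\Xi$, in time $\widetilde O(m+U+|\Xi|)$. At each frequency, the binomial theorem gives the power sums of the $\eta_j$, and Newton's identities give $c_0,\dots,c_D$, in time $\lambda^{O(1)}$.

Each $J_r$ is a polynomial of degree less than $m$ whose coefficients do not depend on $\xi$. Part 1 of Lemma 3.4 evaluates it at all points $a(\xi)$ in time $\widetilde O(m+|\Xi|)$. The $A_j$ then take time $\lambda^{O(1)}$ per frequency. □

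Propositions 3.3 and 3.5 hold for any list of positive integers in place of $u_1,\dots,u_m$. We shall also apply them to the weights of the members of one union.

### 3.3 The selection of the frequencies

The variables $X_{k,l}$ may fluctuate on the scale $U\sqrt m$, so a direct Fourier inversion is too expensive. We show that $O(\lambda U)$ frequencies suffice and can be found quickly. Put $\kappa=\lambda+6$ and $\bar u=W/m$.

**Proposition 3.6** *Let $1\le q\le W$. In time $\widetilde O(m+U)$ one can compute a number $\Delta$, a set $\Xi$ of $O(\lambda U)$ dyadic frequencies with $O(\lambda)$ bits, and coefficients $\gamma(\xi)$ of modulus at most $1/2$, with the following property. For every $l$, every $k\le M/2$ and every integer $0\le s\le U$, the probability $\mathbb P(X_{k,l}+s\ge q)$ is within $3\cdot2^{-\kappa}$ of*

$$
\begin{cases}
0,&\text{if }k\bar u<q-\Delta,\\
1,&\text{if }k\bar u>q+\Delta,\\
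\sum_{\xi\in\Xi}\gamma(\xi)\,\mathbf e(s\xi)\,\Phi_{k,l}(\xi),&\text{if }|k\bar u-q|\le\Delta .
\end{cases}
$$

The values of $k$ in the last case form the *window*.

*Proof* Let $\sigma^2=m^{-1}\sum_j(u_j-\bar u)^2$ and $k_0=q/\bar u$. Note that $\sigma^2\le\bar uU$. Let $\Delta$ be the least power of two such that

$$
\Delta\ge20\kappa U\qquad\text{and}\qquad\Delta^2\ge16\kappa k_0\sigma^2 .
$$

Since $k_0\sigma^2\le qU\le W^2$, we have $\log\Delta=O(\lambda)$.

*Step 1: the window.* Let $X_k$ be the weight of a uniformly chosen set of $k$ unions among all $m$. If this set contains $P_l$, replace $P_l$ by a uniformly chosen union outside it. This couples $X_k$ and $X_{k,l}$ so that $|X_{k,l}-X_k|\le U$.

By Hoeffding (1963, Theorem 4), the exponential moments of a sum drawn without replacement are at most those of the sum drawn with replacement. Bernstein's inequality therefore applies:

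$$
\mathbb P(|X_k-k\bar u|\ge x)\le2\exp\Big(-\frac{x^2}{2k\sigma^2+2Ux/3}\Big).
$$

Put $\Delta_k=\max\{\Delta,|k\bar u-q|\}$, so that $k\sigma^2\le k_0\sigma^2+\Delta_kU$. For $x=\Delta_k/2$, the denominator is at most

$$
2k_0\sigma^2+\tfrac73\Delta_kU\le\Delta_k^2/(4\kappa).
$$

Hence, with probability at least $1-2e^{-\kappa}$,

$$
|X_{k,l}+s-k\bar u|<\Delta_k/2+2U\le\Delta_k .
$$

This settles the first two cases. For $k$ in the window, it gives $|X_{k,l}+s-q|<2\Delta$ with the same probability.

*Step 2: Fourier inversion.* Put $L=4\Delta$. Let $\chi$ be the $L$-periodic function on the integers that equals one on $[0,L/2)$ and zero on $[-L/2,0)$. For $\xi$ in the grid $\mathcal G=\{0,1/L,\dots,(L-1)/L\}$, define

$$
\gamma(\xi)=\frac{\mathbf e(-q\xi)}L\sum_{x=0}^{L/2-1}\mathbf e(-x\xi)=\frac{\mathbf e(-q\xi)}L\prod_{j=0}^{\log_2L-2}\big(1+\mathbf e(-2^j\xi)\big).
$$

Each coefficient has modulus at most $1/2$ and takes time $\lambda^{O(1)}$ to compute. Fourier inversion gives

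$$
\mathbb E\,\chi(X_{k,l}+s-q)=\sum_{\xi\in\mathcal G}\gamma(\xi)\,\mathbf e(s\xi)\,\Phi_{k,l}(\xi). \tag{7}
$$

For $k$ in the window, Step 1 shows that (7) is within $2e^{-\kappa}$ of the required probability. If $\Delta\le128\kappa U$, we take $\Xi=\mathcal G$ and the proof is complete.

*Step 3: the frequencies that can be omitted.* Suppose that $\Delta>128\kappa U$. The minimality of $\Delta$ gives

$$
\Delta^2<64\kappa k_0\sigma^2\le64\kappa qU<q\Delta/2. \tag{8}
$$

Thus $\sigma>0$, and every $k$ in the window exceeds $k_0/2$.

Let $\mathcal D$ be the set of ordered pairs $(j,j')$ with $u_j\ne u_{j'}$, and let $\theta=|\mathcal D|/m^2>0$. Define

$$
\psi(\xi)=\Big(\frac1{|\mathcal D|}\sum_{(j,j')\in\mathcal D}\big|\mathbf e((u_j-u_{j'})\xi)-1\big|^2\Big)^{1/2}.
$$

Writing each variance as half of a mean squared difference, we obtain

$$
V(\xi)=\theta\,\psi(\xi)^2/2,\qquad\sigma^2\le\theta U^2/2 . \tag{9}
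$$

Put $\kappa'=\kappa+\lceil\log_2(2Lm)\rceil$ and $t=(24\kappa'/(k_0\theta))^{1/2}$. If $\psi(\xi)>t$ and $k$ is in the window, then $kV(\xi)/6>\kappa'$. By (5), omitting any set of such frequencies changes (7) by at most $2L\sqrt m\,e^{-\kappa'}\le2^{-\kappa}$. So $\Xi$ may be any subset of $\mathcal G$ containing the grid points where $\psi\le t$. Moreover, (8) and (9) give

$$
(tL)^2=\frac{384\,\kappa'\Delta^2}{k_0\theta}\le12288\,\kappa\kappa'U^2 . \tag{10}
$$

*Step 4: locating the remaining frequencies.* We use two properties of $\psi$. First, it is Lipschitz with constant $2\pi U<7U$, by the triangle inequality. Second, for every $y>0$,

$$
\operatorname{meas}\{\xi\in[0,1):\psi(\xi)\le y\}\le2y. \tag{11}
$$

Indeed, if $\psi(\xi)\le y$, then at least half of the pairs in $\mathcal D$ satisfy $|\mathbf e((u_j-u_{j'})\xi)-1|\le\sqrt2\,y$. For a fixed pair, $(u_j-u_{j'})\xi$ is uniform modulo one when $\xi$ is. Since $|\mathbf e(x)-1|\ge4|x|$ for $|x|\le1/2$, that pair satisfies the inequality on a set of measure at most $y/\sqrt2$. Averaging over the pairs proves (11).

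We now refine by bisection. Start with $\Xi_0=\{0\}$. For $j=1,\dots,\log_2L$, put $t_j=t+7U2^{-j}$ and take as candidates $\xi$ and $\xi+2^{-j}$, for $\xi\in\Xi_{j-1}$. Form $\Xi_j$ by keeping all candidates with $\psi\le t_j$ and none with $\psi>2t_j$. Let $\Xi$ be the last of these sets.

If $\xi\in\mathcal G$ and $\psi(\xi)\le t$, the Lipschitz bound shows that every binary truncation of $\xi$ is kept, so $\xi\in\Xi$. On the other hand, the intervals $[\xi,\xi+2^{-j})$ with $\xi\in\Xi_j$ are disjoint and lie in $\{\psi\le3t_j\}$. By (10) and (11),

$$
|\Xi_j|\le6t_j2^j\le6tL+42U=O(\lambda U).
$$

Since $t_j\ge1/L$, each test requires $\psi^2$ only to $O(\lambda)$ bits. By (9), this value is obtained from $a(\xi)$, which is a polynomial of degree $U$ in $\mathbf e(\xi)$. Lemma 3.4 evaluates it at all candidates of one level in time $\widetilde O(U)$. There are $O(\lambda)$ levels, and $\sigma^2$, $\theta$ and the coefficients of the polynomial are read from the counts $n_x$ in time $\widetilde O(m+U)$. □

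### 3.4 Error analysis of the procedure

*Proof of Theorem 3.1* Consider one of the functions $\Gamma_l(\,\cdot\,;\alpha',q)$ in (3). Choose $D=O(\lambda)$ so that $4|\Xi|\sqrt m\,2^{-D/2}\le2^{-\kappa}$. Propositions 3.5 and 3.6 give, for every $l$ and $0\le s\le U$,

$$
\Big|\Gamma_l(s;\alpha',q)-\sum_{k:\,k\bar u>q+\Delta}\alpha'_k-\sum_{j=0}^DH_j(s+ju_l)\Big|\le4\cdot2^{-\kappa}. \tag{12}
$$

By these propositions and part 2 of Lemma 3.4, Steps 1–3 of Procedure 3.2 take time $\widetilde O(n+U)$.

By (3) and (12), any $G_l(s)$ is obtained from $O(D)$ table entries with error at most $8\cdot2^{-\kappa}$. A sum of consecutive values of $G_l$ involves sums over intervals of the tables, and these are differences of stored partial sums. In both classes of games, $g_l(s)$ is therefore available in time $\lambda^{O(1)}$ with error at most $8W2^{-\kappa}$. Let $g$ denote this approximation. Replacing $g_l$ by $g$ changes (2) by at most $16W2^{-\kappa}\le2^{-b-2}$.

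It remains to evaluate (2) for $g$. Put $p=|P_l|$. If $2^p\le u_l$, then $p\le\lambda$, and enumerating the subsets of $P_l$ gives all the values in time $\widetilde O(2^p)$.

Otherwise, tabulate $g(0),\dots,g(u_l)$. Let $L'$ be the least power of two greater than $u_l$. On the grid of multiples of $1/L'$ in $[0,1)$, compute

$$
\hat g(\xi)=\frac1{L'}\sum_{s=0}^{u_l}g(s)\,\mathbf e(-s\xi).
$$

The terms of (2) with $h\le(p-1)/2$ add up to

$$
\sum_\xi\hat g(\xi)\,\big(\mathbf e(w_i\xi)-1\big)\sum_{h\le(p-1)/2}\beta_h^l\;\mathbb E\,\mathbf e(Y_{h,i}\xi). \tag{13}
$$

Apply Proposition 3.5 to the weights of the members of $P_l$ on this whole grid, with degree $D'$, and call the resulting coefficients $A'_j$. Each $L'$-periodic function $H_j'(x)=\operatorname{Re}\sum_\xi\hat g(\xi)A'_j(\xi)\mathbf e(x\xi)$ is tabulated by one fast Fourier transform. Since $|\hat g|\le W+1$, expression (13) differs from

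$$
\sum_{j=0}^{D'}\big(H'_j((j+1)w_i)-H'_j(jw_i)\big)
$$

by at most $8L'(W+1)\sqrt p\,2^{-D'/2}$. This is at most $2^{-b-3}$ for a suitable $D'=O(\lambda)$.

For the other terms, note that $Y_{h,i}$ has the law of $u_l-w_i-Y_{p-1-h,i}$. They are thus handled in the same way, with $g(s)$ replaced by $-g(u_l-s)$ and with $\beta^l$ reversed. The cost for all members of $P_l$ is $\widetilde O(u_l)$. Including rounding, the total error is at most $2^{-b-2}+2\cdot2^{-b-3}+2^{-b-1}=2^{-b}$. □

**Corollary 3.7** *In weighted majority games and bankruptcy games with integer data, absolute error $2^{-b}$ can be attained deterministically:*

1. *for all players and any semivalue, in time $\widetilde O(n+w_{\max})$;*
2. *for the members of one union and any stratified value, in time $\widetilde O(n+U)$;*
3. *for all players and any stratified value, in time $\widetilde O(W)$.*

*For the Shapley value and the Owen value of a bankruptcy game, the same bounds hold with relative error $2^{-b}$.*

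*Proof* For part 1, take singleton unions, so that $U=w_{\max}$ and each union costs $\widetilde O(1)$. Parts 2 and 3 follow from $u_l\le U$, $\sum_lu_l=W$ and $n\le W$.

In a bankruptcy game, marginal contributions are non-negative and $v(N)-v(N\setminus\{i\})\ge1$. The Owen value of $i$ is then at least $1/(mp_i)\ge n^{-2}$, so it suffices to increase $b$ by $\lceil2\log_2n\rceil$. □

### 3.5 The means of all strata

The same tools give the entire table of stratum means of a player. In a weighted majority game, they also give the stratum variances $E_i^{kh}(1-E_i^{kh})$, which govern the precision of stratified sampling.

**Proposition 3.8** *For a weighted majority game with integer data and a given player $i$, all the numbers $E_i^{kh}$ can be computed with absolute error $2^{-b}$ in total time $\widetilde O(n+U+mp_i)$.*

*Proof* Let $i\in P_l$. We have $E_i^{kh}=\mathbb P(q-w_i\le X_{k,l}+Y_{h,i}<q)$. Taking complements replaces $(k,h,q)$ by $(M-k,\,p_i-1-h,\,W-q+1)$, so it suffices to treat $k\le M/2$.

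Put $\Psi_h(\xi)=\mathbb E\,\mathbf e(Y_{h,i}\xi)$. Apply Proposition 3.6 conditionally, with $s=Y_{h,i}$ and with $s=Y_{h,i}+w_i$. Up to an error $6\cdot2^{-\kappa}$, the mean $E_i^{kh}$ is zero for $k$ outside the window, and for $k$ inside it equals

$$
\sum_{\xi\in\Xi}\gamma(\xi)\big(\mathbf e(w_i\xi)-1\big)\Phi_{k,l}(\xi)\Psi_h(\xi).
$$

Suppose that $h\le(p_i-1)/2$. Apply (4) to both characteristic functions, using primes for the quantities associated with the weights in $P_l$. Both functions have modulus at most one. Hence, for a suitable $D=O(\lambda)$, the last sum is within $2^{-\kappa}$ of

$$
\sum_{r\le\min\{k,D\}}\ \sum_{r'\le\min\{h,D\}}\rho_{k,r}\,\rho'_{h,r'}\,Z_{r,r'}(k-r,h-r'),
$$

where

$$
Z_{r,r'}(x,y)=\sum_{\xi\in\Xi}\gamma(\xi)\big(\mathbf e(w_i\xi)-1\big)\,c_{r,l}(\xi)\,c'_{r',i}(\xi)\,a(\xi)^x\,a'(\xi)^y .
$$

The coefficients are computed as in Proposition 3.5. Part 3 of Lemma 3.4 tabulates each $Z_{r,r'}$ in time $\widetilde O(U+mp_i)$. For larger $h$, repeat the computation using $\Psi_h(\xi)=\mathbf e((u_l-w_i)\xi)\,\overline{\Psi_{p_i-1-h}(\xi)}$. □

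## 4 Analysis of the optimality

The *Strong Exponential Time Hypothesis* (SETH) of Impagliazzo and Paturi (2001) states that, for every $\delta>0$, there is a $d$ such that the satisfiability of $d$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

An instance of Subset Sum consists of positive integer items and a target. It is *solvable* if some subset of the items adds up to the target. We use the following reduction of Abboud et al. (2022a).

> For every $d\ge3$ and $\varepsilon>0$, a $d$-CNF formula on $\nu$ variables can be transformed, in time $2^{\varepsilon\nu}\nu^{O(1)}$, into $O(2^{\varepsilon\nu})$ instances of Subset Sum. Each has $O(\nu)$ items and target $O(2^{(1+\varepsilon)\nu})$. The formula is satisfiable if and only if one of the instances is solvable. The implied constants depend on $d$ and $\varepsilon$.

Items larger than the target are discarded throughout.

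**Theorem 4.1** *Assume SETH, and fix $\delta\in(0,1)$ and $c>0$. Consider the Owen value or the Banzhaf–Owen value, in weighted majority games or in bankruptcy games with integer data. No deterministic algorithm attains absolute error $2^{-b}$ for every $b\ge1$:*

1. *for one given player, with singleton unions, in time $O(w_{\max}^{1-\delta}(nb)^c)$;*
2. *for one given player, in time $O((n+w_{\max})^{2-\delta}b^c)$;*
3. *for all players, in time $O((n+U)^{2-\delta}b^c)$.*

*Proof* We use only the values of players of weight one, and parameters $q<W$. In the weighted majority game, such a player contributes one to coalitions of weight $q-1$ and zero to all others. In the bankruptcy game, the contribution is one exactly for coalitions of weight at least $q-1$. The value in the first game is therefore the difference of the values in the bankruptcy games with parameters $q$ and $q+1$. So it suffices to treat weighted majority games.

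Choose $\varepsilon>0$, depending only on $\delta$, such that $\varepsilon+(1+\varepsilon)(1-\delta/2)<1$. From each of the three algorithms, we decide satisfiability for every $d$ in time

$$
2^{(\varepsilon+(1+\varepsilon)(1-\delta/2))\nu}\,\nu^{O(1)}, \tag{14}
$$

which contradicts SETH.

*Part 1.* Take an instance produced by the reduction, with target $\tau$. Create one player for each item, one player of weight $\tau+1$ and one player $i$ of weight one. Set $q=\tau+1$. With $m=O(\nu)$ singleton unions, every coalition not containing $i$ has coefficient at least $4^{-m}$ in either value. Thus $\varphi_i\ge4^{-m}$ if the instance is solvable, and $\varphi_i=0$ otherwise. Precision $b=O(\nu)$ distinguishes these cases. Treating all instances takes at most the time (14).

*Part 2.* In the same game, replace each player other than $i$ by a union of the same total weight. This can be done with at most $\lceil\sqrt{\tau+1}\,\rceil$ members per union, each of weight at most $\lceil\sqrt{\tau+1}\,\rceil$. Player $i$ remains a singleton, so its value is unchanged. Now $n+w_{\max}\le2^{(1+\varepsilon)\nu/2}\nu^{O(1)}$, and the total time is again at most (14).

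*Part 3.* We may assume that $\nu$ is even. Enumerate the assignments of half of the variables, and apply the reduction to each remaining formula. This gives $m=O(2^{(1+\varepsilon)\nu/2})$ instances. Instance $l$ has at most $r$ items and target $\tau_l\le\tau$, where $1\le r=O(\nu)$ and $\tau=O(2^{(1+\varepsilon)\nu/2})$.

Put $Q=(r+1)\tau$ and $U=4Q$. The union $P_l$ consists of:

- one player for each item of instance $l$;
- a player of weight $Q-\tau_l$;
- a player $i_l$ of weight one;
- a last player who brings the total weight to $U$.

The items weigh less than $Q$ in total, and the last player weighs at least $2Q$. Hence $P_l\setminus\{i_l\}$ has a subset of weight $Q$ if and only if instance $l$ is solvable.

Let $k^*=\lfloor(m-1)/2\rfloor$ and $q=k^*U+Q+1$. A coalition formed by $k$ other unions and a set $S\subseteq P_l\setminus\{i_l\}$ has weight $kU+w(S)$, with $0\le w(S)<U$. This weight equals $q-1$ exactly when $k=k^*$ and $w(S)=Q$.

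For both values, $\alpha_{k^*}\ge1/m$, and each set $S$ has coefficient at least $4^{-(r+3)}$ within its union. Thus $\varphi_{i_l}\ge4^{-(r+3)}/m$ if instance $l$ is solvable, and $\varphi_{i_l}=0$ otherwise. One call with $b=O(\nu)$ decides all instances. Since $n+U\le2^{(1+\varepsilon)\nu/2}\nu^{O(1)}$, the time is at most (14). □

As $U\le nw_{\max}$ and $W\le nU$, parts 2 and 3 also exclude times $(n+U)^{1-\delta}b^c$ for one player and $W^{1-\delta}b^c$ for all players. So each exponent in Corollary 3.7 is optimal under SETH. Moreover, $W\le(n+w_{\max})^2$, so the exponent two in parts 2 and 3 is attained. If SETH is assumed for bounded-error algorithms, Theorem 4.1 extends to them by repeating each call $O(\nu)$ times and taking medians.

## 5 Concluding remarks

For weighted majority games and bankruptcy games with integer data, stratified values can be computed deterministically at a cost that is polynomial in the number of digits and nearly linear in the weights. Under SETH, our results also measure the computational effect of a priori unions at high precision.

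1. Without unions, the relevant size is $n+w_{\max}$, whether one value or all values are wanted.
2. With unions, it is $n+U$ for one player and $W$ for all players. Both can be quadratic in $n+w_{\max}$.

The method also applies outside game theory. Take $n$ positive integer scores bounded by $U$ as the weights of singleton unions, add an auxiliary union $P_l$ of weight one, and concentrate $\alpha$ on one index $k$. Then $G_l(0)$ is the one-sided $p$-value of the two-sample permutation test for the sum of $k$ scores. Pagano and Tritchler (1983) compute such probabilities by Fourier inversion in polynomial time for bounded integer scores. Equations (3) and (12) give absolute error $2^{-b}$ in time $\widetilde O(n+U)$.

The results have three limitations. First, the error for weighted majority games is absolute, so the procedure need not distinguish a null player from one with exponentially small power, and we claim no improvement for exact values. Second, the bounds are pseudo-polynomial, so sampling remains preferable when weights are huge and little precision is needed. Third, we have not optimized the factors polynomial in $\lambda$ or tested the procedure numerically. An extension to weighted multiple majority games is left open.
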